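# Optimal Classifiers against Unknown Attackers: A Characterization of Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial classification games in which the defender may use any classifier and does not know the attacker's objective. Scalable training is known for zero-sum games with a short list of attacker types that are revealed to the defender. We determine when it is possible without these restrictions. The answer is given by the *screening dimension*, the largest number of feature vectors that one classifier can turn into strict best responses. For every choice of attacker payoffs, this dimension determines the minimax training error and the minimax online regret of the zero-sum game, up to logarithmic factors. The optimal regret is attainable without observing types. The same dimension suffices for general-sum games: approximate Bayesian Nash equilibria can be trained in polynomial time, and they can also be learned from the attacks alone. None of these bounds depends on the size of the feature space.

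## 1 Introduction

A spam filter or a fraud detector is a classifier whose positive examples are written by an opponent. Once it is deployed, attacks move to the inputs that it lets through. It should therefore be judged by its performance after the attackers have adapted.

Dritsoula, Loiseau and Musacchio [12] modeled this interaction as a game in which every classifier is allowed. Roussillon and Loiseau [20] added uncertainty about the attacker's objective. They proved that with $m$ attacker types an equilibrium classifier has $m$ parameters, so it can be trained even when the feature space is exponentially large. They concluded that strategic attackers can make learning easier.

Their argument needs three assumptions. There are few types, the defender loses exactly what the attacker gains, and every attack comes labeled with its type. In applications, each attacker may have different capabilities, damage need not equal profit, and the defender sees an attack without seeing its motive. Two questions remain. *Against which attackers can an equilibrium classifier be learned? Can it still be learned when the game is not zero-sum and types are never revealed?*

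We answer both questions.

1. We introduce the screening dimension $D(\gamma)$, which depends only on the attackers' payoffs. It is at most the number of types, and it can be small for arbitrarily many, very different types (Section 3.1).

2. For every zero-sum game, the minimax error from $N$ samples equals
$$\rho_N=\sup_{0<\gamma\le1}\ \gamma\sqrt{\frac{\min\{D(\gamma),N\}}{N}}\tag{1}$$
up to logarithmic factors in $N$ (Theorem 1).

3. For every general-sum game, an $\varepsilon$-equilibrium classifier can be computed in polynomial time from $O(D(\varepsilon/C)\,\varepsilon^{-2}\log(1/\varepsilon))$ samples (Theorem 2). The complexity of the defender's own payoffs plays no role.

4. The minimax regret over $T$ rounds of a zero-sum game equals $T\rho_T$ up to logarithmic factors, even if types are chosen adversarially and stay hidden (Theorem 3).

5. General-sum equilibria can also be learned with hidden types. The list of conceivable objectives may be exponentially long, provided that the types that actually occur have small dimension (Theorem 4).

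Thus equilibrium classifiers are learnable, whatever the defender's payoffs, exactly when the screening dimension is bounded at every scale (Corollary 1).

### 1.1 Related work

**Game-theoretic models of adversarial classification:** The model and the parametric form (3) come from [20], which builds on [12]. The training guarantee of [20] is asymptotic, with an exponent that depends on the instance. Its regret bound grows with the number of types, and it has no accompanying lower bound.

**Learning with strategic data:** Adversarial and strategic VC dimensions [8, 21] govern learning within a prescribed hypothesis class. Closer to our work, Hardt et al. [13] and Zhang and Conitzer [22] show that incentives can restrict an otherwise unrestricted class. The intrinsic VC dimension of [22], defined for Boolean reporting constraints, is a precursor of the screening dimension. These papers minimize a risk and do not address general-sum Nash equilibria.

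**Optimal transport:** Zero-sum adversarial classification is closely tied to optimal transport [4, 19]. Hundrieser, Staudt and Munk [15] bound the error of empirical transport through the uniform entropy of dual potentials. Our dimension can be much smaller than uniform entropy, and it gives matching lower bounds. It can be viewed as a scale-sensitive form of tropical rank [11].

**Security games and markets:** Li, Conitzer and Korzhyk [16] compute Nash equilibria of explicitly given Bayesian security games, and Conitzer [7] asks whether exact computation is polynomial. We study approximate equilibria of games too large to write down. Balcan et al. [3] learn with hidden types, with regret polynomial in the numbers of targets and types. Our Algorithm 1 adapts the ascending auction of [10]; see [2] for price adjustment with non-quasilinear utilities. Hsu et al. [14] study how market equilibrium prices generalize from samples.

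## 2 Model

### 2.1 Setting and notation

Let $\mathcal V$ be the set of feature vectors and $\Theta$ the set of attacker types. Both are finite but may be arbitrarily large. An incoming item is drawn from an unknown distribution $P$ on $\mathcal Z=\Theta\sqcup\mathcal V$. With probability $P(v)$ it is the legitimate vector $v$. With probability $P(\theta)$ it comes from an attacker of type $\theta$, who chooses its vector.

Payoffs depend on a mixed strategy of the defender only through its detection probabilities. We therefore call any $\pi\in[0,1]^{\mathcal V}$ a *classifier*. An attacker of type $\theta$ who sends $v$ receives
$$U_\theta(v,\pi)=u_\theta(v)-w_\theta(v)\pi(v),$$
where $w_\theta(v)$ is the *penalty* for being detected. Write
$$G_\theta(\pi)=\max_v U_\theta(v,\pi),\qquad \underline G_\theta=G_\theta(\mathbf 1),\qquad R_\theta(v,\pi)=G_\theta(\pi)-U_\theta(v,\pi).$$

Detecting this attack improves the defender's payoff by its *stake* $d_\theta(v)$. Flagging a legitimate vector $v$ costs $c(v)$. We call the game *zero-sum* if $d=w$. This is the game of [20], with $u=U^u$ and $w=U^u+U^d$.

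The rewards $u$ are arbitrary real numbers. We assume that $w,d,c$ take values in $[1/\kappa,1]$. Throughout, $C$ denotes a sufficiently large constant that depends only on $\kappa$ and may change between occurrences.

An *attack plan* is a matrix $x\ge0$ with $\sum_v x_{\theta v}=P(\theta)$. Against it, the net benefit of flagging $v$ is $B_x(v)=\sum_\theta d_\theta(v)x_{\theta v}-c(v)P(v)$.

**Definition 1.** The *equilibrium gap* of a classifier $\pi$ is
$$\operatorname{gap}_P(\pi)=\min_x\Big\{\sum_{\theta,v}x_{\theta v}R_\theta(v,\pi)+\max_{\pi'}\sum_v B_x(v)\big(\pi'(v)-\pi(v)\big)\Big\},$$
where $x$ ranges over attack plans and $\pi'$ over all classifiers.

The two terms are what the attacker and the defender can gain, per incoming item, by deviating. The gap is zero exactly when $\pi$ is part of a Bayesian Nash equilibrium.

Define $f_\pi:\mathcal Z\to[0,1]$ by $f_\pi(\theta)=G_\theta(\pi)-\underline G_\theta$ and $f_\pi(v)=\pi(v)$. In a zero-sum game, the minimax theorem gives
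$$\operatorname{gap}_P(\pi)=L_P(\pi)-\min_{\pi'}L_P(\pi'),\qquad L_P(\pi)=\sum_\theta P(\theta)f_\pi(\theta)+\sum_vP(v)c(v)f_\pi(v).\tag{2}$$

### 2.2 Preliminary: tight classifiers

A classifier $\pi$ is *tight* for $J\subseteq\Theta$ if every $v$ with $\pi(v)>0$ is a best response to $\pi$ for some type in $J$. When $J=\Theta$ we simply say tight. For a classifier $y$, let
$$s^y_\theta(v)=\max\Big\{0,\frac{u_\theta(v)-G_\theta(y)}{w_\theta(v)}\Big\},\qquad \operatorname{cl}_J(y)=\max_{\theta\in J}s^y_\theta,\tag{3}$$
with $\operatorname{cl}_\emptyset(y)=0$. This *closure* flags each vector just enough to keep the types in $J$ from doing better than they do against $y$. The next lemma is implicit in [20].

**Lemma 1.** *The classifier $\pi=\operatorname{cl}_J(y)$ is tight for $J$. It satisfies $\pi\le y$, and $G_\theta(\pi)=G_\theta(y)$ for all $\theta\in J$.*

For $W\subseteq\mathcal V$, we regard $y\in[0,1]^W$ as a classifier by setting $y=1$ outside $W$.

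### 2.3 Model discussion

A *labeled sample* consists of $N$ independent draws from $P$, and $\hat P$ denotes its empirical distribution. As in [20], payoffs can be evaluated at any given type and vector, and the values $\underline G_\theta$ are available. Running times count these evaluations, arithmetic operations and uniform random draws. Section 4 removes the type labels.

We assume no geometry on $\mathcal V$ and no regularity of $P$. The stakes need have no relation to the penalties beyond their common range.

## 3 Learnability characterization and computation

### 3.1 The screening dimension

A vector $v$ is a *$\gamma$-strict best response* of $\theta$ to $\pi$ if $U_\theta(v,\pi)\ge U_\theta(v',\pi)+\gamma$ for all $v'\ne v$.

**Definition 2.** The *screening dimension* at scale $\gamma>0$ is
$$D(\gamma)=\max_\pi\ \big|\{v: v\text{ is a }\gamma\text{-strict best response of some type to }\pi\}\big|.$$

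The function $D$ is nonincreasing, and adding a type increases it by at most one. Setting $\pi=0$ at a maximizer of $u_\theta-w_\theta$ and $\pi=1$ elsewhere shows that $D(1/\kappa)\ge1$. Hence $\rho_N\ge1/(\kappa\sqrt N)$.

**Proposition 1.**

*(i) With $m$ types, $D(\gamma)\le m$ and $\rho_N\le\sqrt{m/N}$.*

*(ii) Suppose that $\Theta\subset[0,1]^k$ and that $u,w$ are $1$-Lipschitz in $\theta$ for the sup norm. Then $D(\gamma)\le(3/\gamma)^k$ and $\rho_N=O_k(N^{-1/\max\{2,k\}})$.*

*(iii) Suppose that each type has a nonempty set $A_\theta$ of usable vectors: $w\equiv1$, and $u_\theta$ equals $1$ on $A_\theta$ and $-1$ elsewhere. Let $\nu$ be the largest number of pairs $(\theta_i,v_i)$ such that $v_j\in A_{\theta_i}$ exactly when $i=j$. Then $\nu\le D(\gamma)\le2\nu/\gamma$ and $\rho_N\asymp\sqrt{\min\{\nu,N\}/N}$.*

Here $\gamma\le1$. To illustrate (iii), take $k$ kinds of attackers, each with any number of skill levels, where higher skill enlarges the usable set. Then $\nu\le k$, even though any two distinct payoff functions are far apart.

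Recall that a function class *$\gamma$-shatters* $z_1,\dots,z_n$ if there are levels $h_i$ with the following property. For every set $I$ of indices, some $f$ in the class has $f(z_i)\ge h_i+\gamma$ for $i\in I$ and $f(z_i)\le h_i$ otherwise. The largest such $n$ is denoted $\operatorname{fat}(\gamma)$.

**Lemma 2.** *The class $\{f_\pi:\pi\text{ tight}\}$ satisfies $\operatorname{fat}(\gamma)\le2D(\gamma/\kappa)$.*

This lemma replaces the parameter count of [20]. One number controls generalization both to unseen legitimate vectors and to unseen attackers.

### 3.2 Optimal training in zero-sum games

Let $J$ be the set of sampled types and $W$ the set of sampled legitimate vectors. *Sample average approximation* minimizes $L_{\hat P}(y)$ over $y\in[0,1]^W$ and returns $\operatorname{cl}_J(y)$. The minimization is a linear program of size polynomial in $N$. This is the training method of [20], restricted to the sampled types.

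**Theorem 1.** *For every zero-sum game and every $N\ge2$,*
$$\frac{\rho_N}{C\log N}\ \le\ \inf_{\hat\pi}\sup_P\ \mathbb E\operatorname{gap}_P(\hat\pi)\ \le\ C\rho_N\log^{3/2}N,$$
*where $\hat\pi$ ranges over all learners that receive a labeled sample of size $N$. Sample average approximation attains the upper bound.*

The proof is in Appendix A.4. The lower bound holds for each game individually. Its difficulty is that a learner may choose a classifier under which the screened types pool together, so the loss does not split into independent coordinates. We use the concavity of the game's value in $P$ instead.

### 3.3 Scalable computation in general-sum games

When $d\ne w$, the reduction (2) to loss minimization fails. We treat detection probabilities as prices and raise them wherever attacks outweigh false alarms.

Let $Q$ be a nonnegative measure on $\mathcal Z$ with $Q(\Theta),Q(\mathcal V)\le1$, whose support $W$ in $\mathcal V$ has at most $N$ elements. Let $1/\eta\ge2$ be an integer, and let $\xi$ be uniform on $[0,\eta]^W$. For $y\in[0,1-\eta]^W$, define the *load* on $v\in W$ by
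$$Z_v(y)=\sum_\theta Q(\theta)\,d_\theta(v)\Pr\nolimits_\xi[v\text{ is the best response of }\theta\text{ to }y+\xi].$$
Ties involving $v$ have probability zero.

> **Algorithm 1: Ascending detection**
>
> 1. Set $y=0$ on $W$ and $\tau=\eta/N$.
> 2. Estimate all loads by averages $\hat Z_v$ over $\lceil\tau^{-2}\ln(4N^3/\eta^3)\rceil$ independent trials. Each trial draws $\xi$ and, with probability $Q(\theta)$, an attacker of type $\theta$.
> 3. If some $v$ has $y_v<1-\eta$ and $\hat Z_v\ge c(v)Q(v)+2\tau$, raise $y_v$ by $\eta\tau$ and go to step 2. Otherwise return $y$.

**Theorem 2.** *Let the stakes be arbitrary, let $0<\varepsilon<1$, and let*
$$N\ge C\,D(\varepsilon/C)\,\varepsilon^{-2}\log(2/\varepsilon).\tag{4}$$
*Run Algorithm 1 with $Q=\hat P$ and $\eta=1/\lceil C/\varepsilon\rceil$, and let $\hat\pi=\operatorname{cl}_J(y)$. Then $\mathbb E\operatorname{gap}_P(\hat\pi)\le\varepsilon$ for every $P$. Training and evaluating $\hat\pi$ take time polynomial in $N$.*

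The proof is in Appendix A.5. The defender's possible deviations depend on the stakes, which may be arbitrarily complex, so we do not take a union bound over them. We show that the violation of the equilibrium conditions is convex in $P$. For a fixed classifier, sampling can then only overstate this violation on average, and a union bound over tight classifiers is enough.

By Theorem 1 and Proposition 1(iii) with disjoint usable sets, (4) cannot be improved as a function of $D$ and $\varepsilon$, apart from logarithmic factors.

## 4 Online learning

We now hide the types. In round $t$ the defender deploys a classifier $\pi_t$. With a fixed unknown probability an attacker of type $\theta_t$ arrives and sends any best response $v_t$. Otherwise a legitimate vector $v_t$ is drawn from a fixed unknown distribution. The defender observes $v_t$, whether it was an attack, and if so the stake $d_{\theta_t}(v_t)$. It knows the family $\Theta$ of conceivable objectives but never observes $\theta_t$.

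In a zero-sum game, the loss of $\pi$ in round $t$ is $\ell_t(\pi)=G_{\theta_t}(\pi)$ for an attack and $\ell_t(\pi)=c(v_t)\pi(v_t)$ otherwise. The *Stackelberg regret* is
$$\max_\pi\ \mathbb E\sum_{t\le T}\big(\ell_t(\pi_t)-\ell_t(\pi)\big).$$

**Theorem 3.** *For every zero-sum game and $T\ge2$, some defender has regret at most $CT\rho_T\log^2T$, even if an adaptive adversary chooses the hidden types. Every defender has worst-case regret at least $T\rho_T/(C\log T)$, even if types are independent, identically distributed and revealed.*

The proof is in Appendix A.6. The defender learns detection probabilities only on legitimate vectors that it has already seen, and extends them by closure. Each attack then reveals a subgradient, whoever sent it.

We finally return to general-sum games, with rounds drawn independently from $P$. Let $D^*$ be the screening dimension of the unknown subfamily $\Theta^*=\{\theta:P(\theta)>0\}$.

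**Theorem 4.** *Let the stakes be arbitrary. Given $\varepsilon\in(0,1)$ and an upper bound $\Delta\ge1$ on*
$$\min\big\{D(\varepsilon/C),\ D^*(\varepsilon/C)\log_2(2|\Theta|)\big\},$$
*a defender who never observes types can output $\hat\pi$ with $\mathbb E\operatorname{gap}_P(\hat\pi)\le\varepsilon$ after a number of rounds polynomial in $\Delta$ and $1/\varepsilon$.*

For example, suppose that there are $m$ attackers whose payoffs are unknown linear functions of $k$ binary features, with $b$-bit coefficients. Both $\mathcal V$ and $\Theta$ are exponentially large, yet $\operatorname{poly}(m,k,b,1/\varepsilon)$ rounds suffice.

The proof is in Appendix A.7. Algorithm 1 needs only aggregate loads, so its trials can be real rounds. Closing its output $y$ over all of $\Theta$ gives the first bound. When $\Theta$ is rich, that closure may flag too much. The second bound replaces it by the following variant of Winnow [17].

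> **Algorithm 2: Closure from observed attacks**
>
> 1. Give each type the weight $\omega(\theta)=1/|\Theta|$.
> 2. For $t=1,\dots,M$, deploy $\pi_t(v)=\min\{z\ge0:\omega\{\theta:s^y_\theta(v)>z\}\le1\}$. After an attack at $v_t$, double the weight of every $\theta$ with $s_\theta^y(v_t)>\pi_t(v_t)$.
> 3. Return $\pi_t$ for a uniformly random $t$.

**Corollary 1.** *For any collection of attacker payoffs $(u,w)$ with a common $\kappa$, the following are equivalent.*

*(a) For every $\gamma>0$, $D(\gamma)$ is bounded over the collection.*

*(b) In the zero-sum games, expected gap $\varepsilon$ is attainable from a labeled sample whose size depends only on $\varepsilon$.*

*(c) The same holds for all stakes, in time polynomial in the sample size.*

*(d) For all stakes, expected gap $\varepsilon$ is attainable with hidden types, in a number of rounds that depends only on $\varepsilon$.*

*Proof.* Theorems 2 and 4 show that (a) implies (c) and (d). Each of these implies (b), since a labeled sample can simulate online rounds. If $D(\gamma)$ is unbounded for some $\gamma\le1$, then for every $N$ some game has $D(\gamma)\ge N$. Inequality (6) below then gives a positive lower bound independent of $N$, so (b) fails. ∎

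## 5 Concluding remarks

The difficulty of learning against strategic attackers is governed by how many of them one classifier can separate. This remains sufficient for learning when the game is not zero-sum and when types are hidden.

Two questions are left open. First, when $D(\gamma)$ grows as $\gamma\to0$, the general-sum bound (4) can exceed the zero-sum sample complexity by a factor of about $\varepsilon^{-2}$. We do not know whether general-sum games are harder in this regime. Second, our hidden-type results bound rounds rather than computation. Theorem 4 takes time polynomial in $|\Theta|$ and the number of rounds, and Theorem 3 enumerates covers that can be exponentially large.

## Appendix A: Omitted proofs

The classical results (B1)–(B5) are stated in Appendix B.

### A.1 Proof of Lemma 1

The inequality $G_\theta(y)\ge U_\theta(v,y)$ gives $s^y_\theta\le y$. Hence $\pi\le y$ and $G_\theta(\pi)\ge G_\theta(y)$. For $\theta\in J$, the inequality $\pi\ge s^y_\theta$ gives $U_\theta(v,\pi)\le G_\theta(y)$ for all $v$. If $\pi(v)>0$, equality holds for a type attaining the maximum in (3). ∎

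### A.2 Proof of Proposition 1

(i) Each type has at most one strict best response.

(ii) Payoffs are $2$-Lipschitz in $\theta$. If $\theta,\theta'$ have distinct $\gamma$-strict best responses, adding their two incentive inequalities gives $2\gamma\le4\|\theta-\theta'\|_\infty$. A $(\gamma/2)$-separated subset of the cube has at most $(1+2/\gamma)^k$ points. Substituting in (1) gives the rate.

(iii) Given $\nu$ pairs as in the statement, set $\pi=0$ on the $v_i$ and $\pi=1$ elsewhere. This shows $D(1)\ge\nu$.

Conversely, let distinct $v_i$ be $\gamma$-strict best responses of $\theta_i$ to $\pi$. Then $v_i\in A_{\theta_i}$, and $v_j\in A_{\theta_i}$ with $j\ne i$ forces $\pi(v_j)\ge\pi(v_i)+\gamma$. So at most $\nu$ of the values $\pi(v_i)$ lie in any half-open interval of length $\gamma$. At most $2/\gamma$ such intervals cover $[0,1]$. ∎

### A.3 Proof of Lemma 2

We bound separately the numbers of vectors and of types in a shattered set.

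*Vectors.* Let $v_1,\dots,v_n$ be shattered, with levels $h_i\in[0,1-\gamma]$. Choose tight $\pi_i$ with $\pi_i(v_i)\ge h_i+\gamma$ and $\pi_i(v_j)\le h_j$ for $j\ne i$. By tightness, $v_i$ is a best response to $\pi_i$ for some $\theta_i$.

Define $\pi(v_i)=h_i$, and $\pi=1$ elsewhere. Passing from $\pi_i$ to $\pi$ raises the payoff of $\theta_i$ at $v_i$ by at least $\gamma/\kappa$ and raises it nowhere else. Thus $n\le D(\gamma/\kappa)$.

*Types.* Let $\theta_1,\dots,\theta_n$ be shattered. After adding $\underline G_{\theta_i}$ to the levels, we have $h_i\ge\underline G_{\theta_i}$, and classifiers $\pi_i$ with $G_{\theta_i}(\pi_i)\ge h_i+\gamma$ and $G_{\theta_j}(\pi_i)\le h_j$ for $j\ne i$.

Let $v_i$ be a best response of $\theta_i$ to $\pi_i$. These vectors are distinct: if $v_i=v_j$ and $\pi_i(v_i)\le\pi_j(v_j)$, then $G_{\theta_j}(\pi_i)\ge h_j+\gamma$. Define $\pi(v_i)=\pi_i(v_i)$, and $\pi=1$ elsewhere. Type $\theta_i$ receives at least $h_i+\gamma$ at $v_i$ and at most $h_i$ at every other vector. Thus $n\le D(\gamma)$. ∎

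### A.4 Proof of Theorem 1

**Upper bound.** By Lemma 2 and (B1), on any $N$ points the class $\{f_\pi:\pi\text{ tight}\}$ has log-covering number at most $C\min\{D(t/C),N\}\log(2/t)$ at radius $t$. Multiplication by a fixed $g:\mathcal Z\to[0,1]$ does not increase it. Applying (B3) with $K=\lceil\log_2N\rceil$ gives
$$\mathbb E\sup_{\pi\text{ tight}}\Big|\sum_z(P-\hat P)(z)\,g(z)f_\pi(z)\Big|\le C\rho_N\log^{3/2}(2N).\tag{5}$$
Taking instead $2^{-K}$ of order $\varepsilon$ shows that the left side is at most $\varepsilon$ under (4).

Raising a classifier to $1$ outside $W$ does not increase $L_{\hat P}$. So, by Lemma 1, sample average approximation returns a tight minimizer of $L_{\hat P}$ over all classifiers. Lemma 1 also shows that $L_P$ has a tight minimizer. The upper bound follows from (2) and (5), with $g=1$ on $\Theta$ and $g=c$ on $\mathcal V$.

**Lower bound.** Fix $\gamma\in(0,1]$ with $n=\min\{D(\gamma),N\}\ge1$, and set
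$$\lambda=4+2\ln(32\kappa/\gamma),\qquad\delta=\frac{\sqrt{n/N}}{8\kappa\lambda}.$$
We prove that every learner satisfies
$$\sup_P\ \mathbb E\operatorname{gap}_P(\hat\pi)\ge\frac{\gamma\delta}{8\kappa}=\frac{\gamma\sqrt{n/N}}{64\kappa^2\lambda}.\tag{6}$$
To deduce the theorem, choose $\gamma$ attaining at least half of the supremum in (1). Then $\gamma\ge1/(2\kappa\sqrt N)$, so $\lambda\le C\log N$.

*Step 1: the distributions.* Let distinct $v_1,\dots,v_n$ be $\gamma$-strict best responses of $\theta_1,\dots,\theta_n$ to $\pi^0$. Put $w_i=w_{\theta_i}(v_i)$, $c_i=c(v_i)$ and $q_i=c_i/(c_i+w_i)$. Both $q_i$ and $1-q_i$ are at least $1/(2\kappa)$. For $\sigma\in[-1,1]^n$, define
$$P_\sigma(\theta_i)=\frac{q_i+\delta\sigma_i}{n},\qquad P_\sigma(v_i)=\frac{1-q_i-\delta\sigma_i}{n}.$$
The loss $L_\sigma=L_{P_\sigma}$ is affine in $\sigma$. The coefficient of $\sigma_i$ is $(\delta/n)(f_\pi(\theta_i)-c_i\pi(v_i))$. Therefore $\Phi(\sigma)=\min_\pi L_\sigma(\pi)$ is concave and $(\delta/n)$-Lipschitz for the $\ell_1$ norm. From now on, $\sigma$ is uniform on $\{\pm1\}^n$.

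*Step 2: the value of knowing $\sigma$.* Choose an interval of length $\gamma/2$ in $[0,1]$ containing each $\pi^0(v_i)$. Let $\mathcal B$ be the box of classifiers obtained from $\pi^0$ by moving these coordinates within their intervals.

Throughout $\mathcal B$, the vector $v_i$ remains a best response of $\theta_i$. So the inequality $G_{\theta_i}(\pi)\ge U_{\theta_i}(v_i,\pi)$ is an equality on $\mathcal B$. Since $q_iw_i=(1-q_i)c_i$, every point of $\mathcal B$ minimizes $L_0$.

On $\mathcal B$, the coefficient of $\sigma_i$ is affine in $\pi(v_i)$, with slope $-(\delta/n)(w_i+c_i)$. Choose the upper endpoint when $\sigma_i=1$ and the lower endpoint otherwise. Averaging over $\sigma$ gives
$$\Phi(0)-\mathbb E\Phi(\sigma)\ge\frac\delta n\sum_i\frac{(w_i+c_i)\gamma}{4}\ge\frac{\gamma\delta}{2\kappa}.\tag{7}$$

*Step 3: the sample says little about $\sigma$.* Let $\Lambda_i$ be the sample's log-likelihood ratio of $\sigma_i=1$ to $\sigma_i=-1$. The posterior mean of $\sigma_i$ is $\beta_i=\tanh(\Lambda_i/2)$.

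Condition on $\sigma$. Each observation falls in $\{\theta_i,v_i\}$ with probability $1/n$. It then contributes a term $Y$ to $\sigma_i\Lambda_i$, with $|Y|\le b:=8\kappa\delta$ and $\mathbb Ee^{-Y}=1$. The inequalities $1+x\le e^x\le1+x+x^2$ on $[-1,1]$ give $0\le\mathbb EY\le b^2$. Since $\lambda b=\sqrt{n/N}\le1$, they also give
$$\mathbb Ee^{\pm\lambda Y}\le1+2\lambda^2b^2=1+2n/N.$$
Hence $\mathbb Ee^{\pm\lambda\Lambda_i}\le(1+2/N)^N\le e^2$, and
$$\Pr[|\beta_i|>1/4]\le\Pr[|\Lambda_i|>1/2]\le2e^{2-\lambda/2}=\frac{\gamma}{16\kappa}.\tag{8}$$

*Step 4: comparison.* Let $I$ record which pair each observation falls in. It is independent of $\sigma$. Given $I$, the $\beta_i$ are independent and centered. Let $\beta_i'$ be $\beta_i\mathbf 1[|\beta_i|\le1/4]$ minus its conditional mean given $I$. Then $|\beta'_i|\le1/2$, and $\mathbb E|\beta_i-\beta_i'|\le\gamma/(8\kappa)$ by (8).

Among centered variables in $[-1/2,1/2]$, the variable $\sigma_i/2$ minimizes the mean of every concave function. Applying this one coordinate at a time, conditionally on $I$, gives
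$$\mathbb E\Phi(\beta')\ge\mathbb E\Phi(\sigma/2)\ge\tfrac12\Phi(0)+\tfrac12\mathbb E\Phi(\sigma).$$
Every learner has $\mathbb EL_\sigma(\hat\pi)=\mathbb EL_\beta(\hat\pi)\ge\mathbb E\Phi(\beta)$. By the Lipschitz bound and (7),
$$\mathbb E\big[L_\sigma(\hat\pi)-\Phi(\sigma)\big]\ge\frac{\gamma\delta}{4\kappa}-\frac{\gamma\delta}{8\kappa},$$
which proves (6). ∎

### A.5 Proof of Theorem 2

For a nonnegative measure $Q$ on $\mathcal Z$, let $\Psi(\pi,Q)$ be the value of the linear program
$$\begin{aligned}\min_{x,a,b\ge0}\quad&\sum_{\theta,v}x_{\theta v}R_\theta(v,\pi)+\sum_\theta a_\theta f_\pi(\theta)+\sum_vb_v\pi(v)\\ \text{subject to}\quad&\sum_vx_{\theta v}+a_\theta=Q(\theta),\qquad\sum_\theta d_\theta(v)x_{\theta v}+b_v=c(v)Q(v).\end{aligned}$$
Taking $x=0$ shows that $0\le\Psi(\pi,Q)\le Q(\mathcal Z)$.

**Lemma A.1.**

*(i) $\operatorname{gap}_P(\pi)\le\kappa\Psi(\pi,P)$.*

*(ii) $\Psi(\pi,Q)$ is convex in $Q$ and $\kappa$-Lipschitz in $Q$ for the $\ell_1$ norm.*

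*(iii) $\Psi(\pi,Q)\le\Psi(\pi',Q)+\kappa\sum_zQ(z)\,(f_\pi(z)-f_{\pi'}(z))_+$.*

*Proof.* (i) Complete an optimal $x$ to an attack plan by sending the mass $a_\theta$ to a maximizer $v_\theta$ of $u_\theta-w_\theta$. The expression in Definition 1 is then at most
$$\sum_{\theta,v}x_{\theta v}R_\theta(v,\pi)+\sum_vb_v\pi(v)+\sum_\theta a_\theta\big[R_\theta(v_\theta,\pi)+d_\theta(v_\theta)(1-\pi(v_\theta))\big].$$
With $w$ in place of $d$, the bracket equals $f_\pi(\theta)$. Since $d\le\kappa w$, the claim follows.

(ii) The value of a linear minimization problem is convex in its right-hand side. An increase of $Q(z)$ by $t$ can be put in a slack variable, at cost at most $t$.

If $Q(\theta)$ decreases by $t$, reduce $a_\theta$ and $x_{\theta\cdot}$ accordingly. This adds at most $t$ to the slacks $b$. If $Q(v)$ decreases by $t$, reduce $b_v$ and $x_{\cdot v}$. This adds at most $\kappa t$ to the slacks $a$. Reductions never increase the objective, and each slack costs at most $1$ per unit.

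(iii) We have $R_\theta(v,\pi)=\underline G_\theta-u_\theta(v)+f_\pi(\theta)+w_\theta(v)f_\pi(v)$. For fixed feasible $(x,a,b)$, the objective is therefore affine in $f_\pi$, with nonnegative coefficients. The coefficient of $f_\pi(\theta)$ is $Q(\theta)$. That of $f_\pi(v)$ is $\sum_\theta w_\theta(v)x_{\theta v}+b_v\le\kappa Q(v)$. ∎

**Lemma A.2.** *Let $Q=\frac1N\sum_{j\le N}\mu_j$, where the $\mu_j$ are independent, identically distributed nonnegative measures with mean $P$ and mass at most $2$. Let $\mathcal C$ be a set of classifiers. Suppose that for every probability measure $\mu$ on the support of $P$, the class $\{f_\pi:\pi\in\mathcal C\}$ has a $t$-net in $L_1(\mu)$ of size at most $e^H$. Then*
$$\mathbb E\sup_{\pi\in\mathcal C}\big[\Psi(\pi,P)-\Psi(\pi,Q)\big]\le C\big(t+\sqrt{H/N}\big).$$

*Proof.* Let $Q'=\frac1N\sum_j\mu_j'$ be an independent copy of $Q$. Convexity gives $\Psi(\pi,P)\le\mathbb E\Psi(\pi,Q')$. It therefore suffices to bound $\mathbb E\sup_\pi X_\pi$, where $X_\pi=\Psi(\pi,Q')-\Psi(\pi,Q)$.

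Swap each pair $\mu_j,\mu_j'$ according to an independent fair coin, which preserves the joint law. Condition on the pairs before swapping. The measure $Q+Q'$ is now fixed and has mass at most $4$. Choose a net for its normalization. By Lemma A.1(iii), passing to the net changes $X_\pi$ by at most $4\kappa t$.

For fixed $\pi$, reversing all coins negates $X_\pi$, so $X_\pi$ is centered. By Lemma A.1(ii), one coin changes it by at most $8\kappa/N$. Now apply (B4). ∎

**Lemma A.3.** *Algorithm 1 uses $O(N^4\eta^{-4}\log(N/\eta))$ trials, and its output satisfies $\mathbb E\Psi(y,Q)\le7\kappa\eta$.*

*Proof.* Each coordinate is raised at most $N/\eta^2$ times, so step 2 runs at most $2N^2/\eta^2$ times. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ all estimates are within $\tau$ of the true loads. The failure event contributes at most $2\eta$ to the expectation. Assume that it does not occur.

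Raising $y_v$ cannot lower the load on any other vector. Raising it by $\eta\tau$ changes the law of $y+\xi$ by $\tau$ in total variation, and so lowers $Z_v$ by at most $\tau$. Just before the raise, $Z_v\ge c(v)Q(v)+\tau$. Hence the first implication below holds throughout the run, and the second holds at termination:
$$y_v>0\ \Rightarrow\ Z_v\ge c(v)Q(v),\qquad y_v<1-\eta\ \Rightarrow\ Z_v\le c(v)Q(v)+3\tau.\tag{9}$$

For $v\in W$, let $x_{\theta v}$ be $Q(\theta)$ times the probability that $\theta$ chooses $v$ against $y+\xi$. Set $x=0$ outside $W$. Scale down each column whose load exceeds $c(v)Q(v)$ until equality holds, and let $a,b$ be the resulting slacks. By (9), $\sum_vb_vy_v=0$.

Any best response to $y+\xi$ has regret at most $\eta$ against $y$. The attack mass falls into four classes.

- Mass that remains in $x$ costs at most $\eta$ per unit.
- Mass that chose a vector outside $W$ has $f_y(\theta)\le\eta$.
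- Mass removed from a column with $y_v=1-\eta$ has $f_y(\theta)\le2\eta$.
- Mass removed from the other columns totals at most $3\kappa\tau N=3\kappa\eta$, by (9).

Thus $\Psi(y,Q)\le2\eta+3\kappa\eta\le5\kappa\eta$. ∎

*Proof of Theorem 2.* If $J$ contains every type in the support of $Q$, then Lemmas 1 and A.1(iii) give
$$\Psi(\operatorname{cl}_J(y),Q)\le\Psi(y,Q).\tag{10}$$
Apply Lemma A.2 to the tight classifiers, with $\mu_j$ the point mass at the $j$th observation. By Lemma 2 and (B1), we may take $H=CD(t/C)\log(2/t)$. Combining this with (10) and Lemmas A.1(i) and A.3 gives
$$\mathbb E\operatorname{gap}_P(\hat\pi)\le C\big(\eta+t+\sqrt{H/N}\big).$$
Take $t=\varepsilon/C$.

To simulate a trial, compare the attacker's best payoff on $W$ with $\underline G_\theta$. Almost surely, the best response lies in $W$ exactly when the former is larger. A trial therefore takes $O(N)$ operations. Evaluating (3) involves at most $N$ types, and $G_\theta(y)=\max\{\underline G_\theta,\max_{v\in W}U_\theta(v,y)\}$. ∎

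### A.6 Proof of Theorem 3

**Lower bound.** A labeled sample of size $T$ can simulate $T$ rounds. Since $L_P$ is convex, the average of the deployed classifiers has expected gap at most the regret divided by $T$. Apply Theorem 1.

**Upper bound.** The first round costs at most $1$. Divide the others into epochs $n<t\le2n$, where $n$ is a power of two. We show that an epoch contributes at most $Cn\rho_n\log^2(2n)$. The theorem follows because $n\rho_n\le\sqrt{n/T}\,T\rho_T$ for $n\le T$.

*Step 1: reduction to observed vectors.* Let $\hat P(v)$ be the frequency of the legitimate vector $v$ in the first $n$ rounds, and let $W$ be its support. Put
$$e=\sup_{\pi\text{ tight}}\Big|\sum_v(P-\hat P)(v)c(v)\pi(v)\Big|.$$
This quantity does not involve the types, so (5) bounds $\mathbb Ee$. On $[0,1]^W$, define the convex function
$$F_t(y)=\mathbf 1[\text{round }t\text{ is an attack}]\,G_{\theta_t}(y)+\sum_{v\in W}\hat P(v)c(v)y_v.$$

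Given $y_t\in[0,1]^W$, deploy
$$\pi_t=(1-1/n)\operatorname{cl}_\Theta(y_t)+y_t/n.$$
By Lemma 1, $G_\theta(\pi_t)=G_\theta(\operatorname{cl}_\Theta(y_t))=G_\theta(y_t)$ for all $\theta$. Since $U_\theta$ is affine in the classifier, every best response to $\pi_t$ is also a best response to $y_t$. The feedback therefore determines a subgradient $g_t$ of $F_t$ at $y_t$, namely
$$g_{t,v}=\hat P(v)c(v)-\mathbf 1[\text{attack at }v]\,w_{\theta_t}(v),\qquad\|g_t\|_1\le2.$$

By Lemma 1, we may assume that the comparator $\pi$ is tight. Let $y^*=\pi|_W$, so that $y^*\ge\pi$ as a classifier. Then
$$\mathbb E[\ell_t(\pi_t)-\ell_t(\pi)]\le\mathbb E[F_t(y_t)-F_t(y^*)]+2\mathbb Ee+\tfrac1n\le\mathbb E\langle g_t,y_t-y^*\rangle+2\mathbb Ee+\tfrac1n.\tag{11}$$

*Step 2: choosing $y_t$.* We combine the chaining of experts due to Cesa-Bianchi and Lugosi (see [6]) with a clipping argument in the spirit of [9].

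Let $\mathcal K_0=\{0\}$. For $1\le k\le\log_2n$, let $\mathcal K_k$ be a sup-norm $2^{-k}$-net of the restrictions of tight classifiers to $W$. By Lemma 2 and (B2),
$$\log|\mathcal K_k|\le C\min\{D(2^{-k}/C),n\}\log^2(2n).$$
Let $\mathcal L_k$ consist of the differences between an element of $\mathcal K_k$ and an element of $\mathcal K_{k-1}$ that have sup norm at most $3\cdot2^{-k}$. Then $y^*$ is within $1/n$ of a sum containing one element of each $\mathcal L_k$.

Run exponential weights separately on each $\mathcal L_k$. Let $z_t$ be the sum of their weighted averages, and let $y_t$ be $z_t$ clipped to $[0,1]^W$. Feed each copy the linear loss $\tilde g_t$, obtained from $g_t$ by zeroing the coordinates where $g_{t,v}(y_{t,v}-z_{t,v})>0$.

At a zeroed coordinate, either $y_{t,v}=0$ and $g_{t,v}>0$, or $y_{t,v}=1$ and $g_{t,v}<0$. In both cases $g_{t,v}(y_{t,v}-y_v^*)\le0$. Hence $\langle g_t,y_t-y^*\rangle\le\langle\tilde g_t,z_t-y^*\rangle$. By (B5),
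$$\sum_t\langle g_t,y_t-y^*\rangle\le2+C\sum_k2^{-k}\sqrt{n\log|\mathcal L_k|}\le Cn\rho_n\log^2(2n).$$
Summing (11) over the epoch completes the proof. ∎

### A.7 Proof of Theorem 4

It suffices to obtain expected gap $C\varepsilon$ for $\varepsilon\le1/2$ and then rescale $\varepsilon$.

Observe $N$ rounds. Let $Q$ equal the empirical frequencies on $\mathcal V$ and the true distribution $P$ on $\Theta$. This measure has the form required in Lemma A.2: $\mu_j$ is $P|_\Theta$, plus a point mass at $v_j$ if round $j$ is legitimate.

The defender does not know $Q|_\Theta$. However, deploying $y+\xi$ for one round performs a trial of Algorithm 1 for $Q$. Run that algorithm with $\eta=1/\lceil1/\varepsilon\rceil$, and let $y$ be its output.

**First bound.** Choose $N$ as in (4) and return $\operatorname{cl}_\Theta(y)$. The proof of Theorem 2 applies unchanged.

**Second bound.** We may assume that $\Theta^*\ne\emptyset$, since otherwise Algorithm 2 returns the equilibrium $\pi=0$. Let $n$ be the sample size (4) with $D^*$ in place of $D$, and set
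$$M=\lceil n\log_2(2|\Theta|)/\varepsilon\rceil,\qquad k=\lceil M\ln(1/\varepsilon)\rceil,$$
$$H=k\ln|\Theta|+C\big(D^*(\varepsilon/C)+k\big)\log(2/\varepsilon),\qquad N=\lceil H/\varepsilon^2\rceil.$$
An upper bound on $D^*$ can be used in these definitions. Run Algorithm 2 for $M$ rounds and call its output $\hat\pi$. The total number of rounds is polynomial, as claimed. In Steps 1 and 2 we condition on $y$. Note that every $\pi_t$ is at most $y$.

*Step 1: attackers gain little.* For the analysis only, draw a labeled sample of size $n$, and let $J$ be its set of types. The classifiers $\pi_J=\operatorname{cl}_J(y)$ and $\operatorname{cl}_{\Theta^*}(y)$ are tight for $\Theta^*$ and give equal gains to every sampled type. Apply the remark after (5) to the family $\Theta^*$, with $g$ the indicator of types. It shows that some $J$ with $|J|\le n$ satisfies
$$\sum_\theta P(\theta)\big(G_\theta(\pi_J)-G_\theta(y)\big)\le2\varepsilon.$$
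Fix this $J$, and consider an attack during Algorithm 2.

If $\pi_t(v_t)\ge\pi_J(v_t)$, then $G_{\theta_t}(\pi_t)\le G_{\theta_t}(\pi_J)$. Otherwise the weight of some type in $J$ doubles. A weight doubles only while it is at most $1$, so this second case occurs at most $n\log_2(2|\Theta|)\le\varepsilon M$ times. Each time, the two gains differ by at most $1$. Averaging over rounds gives
$$\mathbb E\sum_\theta P(\theta)\big(G_\theta(\hat\pi)-G_\theta(y)\big)\le3\varepsilon,\tag{12}$$
and every summand is nonnegative.

*Step 2: few types account for the alarms.* The total weight starts at $1$ and grows by at most $1$ per round. So the weights defining $\hat\pi$ sum to at most $M$. If $\hat\pi(v)>0$, the types with $s^y_\theta(v)\ge\hat\pi(v)$ have total weight greater than $1$.

Draw $k$ types independently in proportion to these weights, and call the resulting set $K$. For each $v$,
$$\Pr[\operatorname{cl}_K(y)(v)<\hat\pi(v)]\le e^{-k/M}\le\varepsilon.$$
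Hence some such $K$ satisfies
$$\sum_vP(v)\big(\hat\pi(v)-\operatorname{cl}_K(y)(v)\big)_+\le\varepsilon.\tag{13}$$

*Step 3: generalization.* Let $\pi'=\operatorname{cl}_{\Theta^*\cup K}(y)$. By Lemma 1, (12), (13) and Lemma A.1(iii),
$$\mathbb E\Psi(\hat\pi,P)\le\mathbb E\Psi(\pi',P)+4\kappa\varepsilon.$$

Let $\mathcal C$ be the set of classifiers that are tight for $\Theta^*\cup K'$, for some sequence $K'$ of $k$ types. This set is not random, and it contains $\pi'$. There are $|\Theta|^k$ sequences, and each enlarged family has screening dimension at most $D^*+k$. By Lemma 2 and (B1), Lemma A.2 applies to $\mathcal C$ with $t=\varepsilon$ and the chosen $H$.

Together with (10) and Lemma A.3, this gives $\mathbb E\Psi(\pi',P)\le C\varepsilon$. Lemma A.1(i) completes the proof. ∎

## Appendix B: Classical entropy, concentration and regret bounds

Let $\mathcal F$ be a class of $[0,1]$-valued functions, let $0<t\le1$, and let $C_0$ be an absolute constant. Nets consist of members of the class.

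**(B1)** [18, Theorem 1] For every probability measure $\mu$, the class has a $t$-net in $L_2(\mu)$, and hence in $L_1(\mu)$, of log-size at most $C_0\operatorname{fat}(t/C_0)\log(2/t)$.

**(B2)** [1] On any set of at most $n$ points, the class has a sup-norm $t$-net of log-size at most $C_0\min\{\operatorname{fat}(t/C_0),n\}\log^2(2n/t)$.

**(B3)** (Symmetrization and Dudley's chaining; see [5].) Let $H(t)$ bound the log-size of a smallest $t$-net in $L_2(\mu)$, for every empirical measure $\mu$ on $N$ points. Then for every integer $K\ge0$,
$$\mathbb E\sup_{f\in\mathcal F}|Pf-\hat Pf|\le C_0\Big(2^{-K}+\sum_{k=0}^K2^{-k}\sqrt{\frac{1+H(2^{-k})}{N}}\Big).$$

**(B4)** (Bounded differences and the maximal inequality; see [5].) Let $X_1,\dots,X_M$ be centered functions of $N$ independent variables. If changing one variable changes each $X_i$ by at most $b$, then $\mathbb E\max_iX_i\le b\sqrt{N\ln(M)/2}$.

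**(B5)** [6] Consider $M$ experts and any sequence of at most $n$ loss vectors in $[-b,b]^M$. Exponential weights, tuned for horizon $n$, has regret at most $C_0b\sqrt{n\log M}$.
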